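# A Short Proof That Reinforced RCSL Improves Return-Conditioned Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) learns to predict an action from a state and a target return. Liu, Yang, Wang, Xu and Zhou showed that resetting the target at every step to the best return-to-go in the data is never worse than classical RCSL. We give a short, self-contained proof of their theorem. It rests on one observation: the tail of a best trajectory from the current state is a candidate for the best trajectory from the next state. The resulting one-step inequality telescopes, and the same telescoping sum proves their multi-step optimality theorem. We also give short proofs of their finite-sample theorems, with better dependence on coverage and, in the deterministic case, on the horizon. The only outside results used are the inequalities of Hoeffding and Pinsker.

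## 1 Introduction

Offline reinforcement learning seeks a good policy from a fixed collection of trajectories. RCSL methods such as Decision Transformer [3] and RvS [4] fit the law of the action given the state and the return-to-go (RTG). At test time they choose a target return and subtract each reward as it arrives. This rule commits the agent to its initial target, so it gains nothing from reaching a state where the data contain a better continuation [2].

Liu et al. [1] analyze a remedy, reinforced RCSL (R²CSL), which conditions at every state on the largest feasible RTG. Their main theorem [1, §4.1] says that the resulting policy is at least as good as every classical RCSL policy. Their other theorems show that this policy can be learned from samples [1, §§5–6] and that repeated relabeling makes it optimal among covered policies [1, §8].

Their proof of the main theorem imports a corollary of the alignment theorem of Brandfonbrener et al. [2]. It then follows changing families of sub-trajectories from stage to stage. The relabeling theorem receives a separate case analysis. We know of no other proofs of these theorems, and we ask:

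<p align="center"><b>Can stitching be proved without keeping track of which trajectories are stitched?</b></p>

Our contributions are the following.

- We prove the **main theorem** by summing a single inequality (Theorem 1). The proof cites no result and allows a history-dependent behavior policy.
- We prove the **finite-sample theorems** without the occupancy-measure lemma of [1, 2] (Theorems 3–5). The coverage factor is replaced by its square root, and in the deterministic bound $H^2$ becomes $H^{3/2}$.
- We prove the **multi-step theorem** by noting that the labels stop changing, after which the same sum applies (Theorem 6). For a Markov behavior policy, no relabeling is needed at all (Proposition 2).

Together these cover all five theorems of [1].

## 2 Related Work

**Empirical studies about RCSL.** Acting on the highest recorded return appears in episodic control [6], and Reinformer [5] conditions a transformer on an estimate of it. Backward relabeling with a maximum is used in [7, 8]. Zhou et al. [9] generate stitched trajectories by rolling out a Markov model of the behavior policy. That mechanism also underlies Proposition 2.

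**Theoretical studies of RCSL.** The results reproved here are due to Liu et al. [1], whose statistical analysis follows [2]. We keep their event that every maximal RTG is observed, their union bound over the policy class, and their change of measure. We apply the change of measure before Pinsker's inequality rather than after it. Comparing whole trajectory laws through the log loss is standard in imitation learning [11], and Russo [10, Proposition 6.1] gives a bound of the same square-root form for success conditioning.

**Rollout and potential arguments.** The closest precursor of our main proof is the *sequential improvement* condition of Bertsekas, Tsitsiklis and Wu [12]. In particular, Li et al. [13, Eq. (18)] verify that condition for the best recorded cost among several base policies. Our inequality (6) is its counterpart for return conditioning. The telescoping identity is the one behind potential-based shaping [14] and the performance difference lemma [15]. Convergence of backward episodic updates in deterministic environments is proved in [16]. These techniques are not new. Our contribution is to reduce the theory of [1] to them.

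## 3 Problem Formulation

**Reinforcement learning.** An episodic MDP has states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, horizon $H$, initial law $\rho$ and rewards $r_h=r_h(s_h,a_h)\in[0,1]$. It is *deterministic* if $P$ is, although $\rho$ and the policies may still be random. We write $V_h^\pi$ and $Q_h^\pi$ for the value functions and $J(\pi)=\mathbb E_\rho V_1^\pi(s_1)$. A *rollout* of $\pi$ is a trajectory with positive probability under $\pi$. As the definitions in [1] presuppose, the spaces are discrete and the maxima below are attained.

**The offline setting.** The dataset $\mathcal D$ consists of $N$ independent trajectories from the law $P_\beta$ of a behavior policy $\beta$. The law of $s_h$ is $d_h^\beta$. We allow $\beta$ to depend on the history, which covers both the Markov model of [1, §3] and the mixture of policies in [1, Figure 1].

Rollouts of $\beta$ are called *feasible*, as are the pairs $(s,h)$ they visit. An action is *covered* at $(s,h)$ if some feasible trajectory takes it there. Let $\Pi_\beta$ be the set of policies that take only covered actions at feasible pairs. Since
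$$P_\beta(s_h=s,a_h=a,s_{h+1}=s')=P_\beta(s_h=s,a_h=a)\,P(s'\mid s,a),$$
step $h$ of a rollout of such a policy is also step $h$ of some feasible trajectory.

**The RCSL framework.** The RTG of a trajectory is $g_h=\sum_{t=h}^H r_t$, with $g_{H+1}=0$. Given a class $\Pi$ of return-conditioned policies, RCSL computes
$$\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{\tau\in\mathcal D}\sum_{h=1}^H\log\pi(a_h\mid s_h,h,g_h).$$
The set $\mathcal F_\beta$ consists of the conditioning functions $f$ whose every value $f(s,h)$ is the RTG of a feasible trajectory through $(s,h)$. Each gives a policy
$$\pi_f(a\mid s,h)=P_\beta\big(a_h=a\mid s_h=s,\ g_h=f(s,h)\big),$$
which takes only covered actions. The domain of $f$ is understood to contain the pairs that $\pi_f$ visits.

## 4 The Reinforced RCSL

**A telescoping identity.** For any function $F(s,h)$, set $F(\cdot,H+1)=0$ and define its *residuals* along a trajectory by
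$$\Delta_h^F=r_h+F(s_{h+1},h+1)-F(s_h,h).$$
Then
$$\sum_{h=1}^H r_h=F(s_1,1)+\sum_{h=1}^H\Delta_h^F. \tag{1}$$
Classical RCSL uses an $f$ that is *consistent*, meaning that $\Delta_h^f=0$ for $h<H$.

**The optimal stitched policy.** Following [1], define
$$f^\star(s,h)=\max\{g_h(\tau):\tau\text{ feasible},\ s_h(\tau)=s\},\qquad \pi_\beta^\star=\pi_{f^\star}.$$
R²CSL forms an estimate $\hat f^\star$ of $f^\star$ and plays $\hat\pi_{\mathcal D}^\star(\cdot\mid s,h)=\hat\pi(\cdot\mid s,h,\hat f^\star(s,h))$. We can now state the main theorem.

**Theorem 1** ([1, §4.1]). *Let $f\in\mathcal F_\beta$. Then $J(\pi_\beta^\star)\ge J(\pi_f)$ in each of the following cases:*

*(a) the environment is deterministic and $f$ is consistent along the rollouts of $\pi_f$;*

*(b) the environment is arbitrary and $f$ is consistent along all feasible trajectories.*

The proof, in Appendix A.1, checks signs in (1). In case (a), the residuals of $f$ vanish under $\pi_f$, while those of $f^\star$ are nonnegative under $\pi_\beta^\star$. These residuals are exactly the gains from stitching. In the example of [1, Figure 1] they are $19,0,0$, and they lift the best recorded return from $81$ to $100$.

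**Scope of the theorem.** The statement in [1] does not mention determinism or specify the family of trajectories on which consistency holds. Its proof uses deterministic transitions, which is case (a). Case (b) covers the reading in which consistency is required of every trajectory.

The remaining reading, with stochastic transitions and consistency only along $\pi_f$, is false. The following example is modeled on [2, Figure 1]. Let $H=2$, and let $\beta$ choose uniformly between two first actions with reward zero. One leads to a state with final reward $1/2$. The other leads to a state with final reward $1$ with probability $1/4$, and otherwise to a state with final reward $0$. Conditioning on $1/2$ earns $1/2$, whereas $\pi_\beta^\star$ earns $1/4$.

Identity (1) also shows when the improvement can be strict.

**Proposition 2.** *If the environment is deterministic and $\beta$ is Markov, then $\pi_\beta^\star$ is optimal in $\Pi_\beta$, and $f^\star$ is consistent along the rollouts of $\pi_\beta^\star$.*

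Thus, in case (a), $\pi_\beta^\star$ can strictly beat the best consistent $f$ only if the behavior policy depends on the history.

## 5 Finite-Sample Analysis of R²CSL

### 5.1 Analysis for Deterministic Environments

We use the assumptions of [1, §5.1]. Write $\mathrm{TV}$ for half the $\ell_1$ distance, and put
$$\ell_\pi(s,h,g)=\mathrm{KL}\big(P_\beta(a_h=\cdot\mid s_h=s,g_h=g)\,\big\|\,\pi(\cdot\mid s,h,g)\big),\qquad L(\pi)=\frac1H\sum_{h=1}^H\mathbb E_\beta\,\ell_\pi(s_h,h,g_h).$$

**Assumption 1.** The class $\Pi$ is finite. For each $\pi\in\Pi$, any two values of $\log\pi(a\mid s,h,g)$ differ by at most $c$. Moreover, $\min_{\pi\in\Pi}L(\pi)\le\delta_{\rm approx}$.

**Assumption 2.** Let $d_h^\star$ be the law of $s_h$ under $\pi_\beta^\star$. Every feasible pair $(s,h)$ satisfies:

- **(Return coverage)** $P_\beta(g_h=f^\star(s,h)\mid s_h=s)\ge\tilde c>0$.
- **(Distribution mismatch)** $d_h^\star(s)\le c_\beta^\star\, d_h^\beta(s)$.

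For $\delta\in(0,1)$, abbreviate
$$\kappa=\frac{c_\beta^\star}{\tilde c},\qquad \varepsilon=\delta_{\rm approx}+c\sqrt{\frac{2\log(|\Pi|/\delta)}{N}}.$$
Summing the mismatch condition over $s$ shows that $\kappa\ge c_\beta^\star\ge1$. When $S=|\mathcal S|$ is finite, let $d_{\min}$ be the least positive value of $d_h^\beta(s)$.

**Theorem 3** (cf. [1, §5.1]). *Consider a finite deterministic environment satisfying Assumptions 1 and 2. Let $\hat f^\star(s,h)$ be the largest RTG observed at $(s,h)$. If $SH(1-d_{\min}\tilde c)^N\le\delta$, then with probability at least $1-2\delta$,*
$$J(\pi_\beta^\star)-J(\hat\pi_{\mathcal D}^\star)\le H^{3/2}\sqrt{\kappa\varepsilon/2}.$$

Since $\kappa,H\ge1$, this implies the bound stated in [1],
$$O\Big(\kappa H^2\Big(\sqrt c\,\Big(\frac{\log(|\Pi|/\delta)}{N}\Big)^{1/4}+\sqrt{\delta_{\rm approx}}\Big)\Big). \tag{2}$$
Our condition on $N$ is the one imposed in the proof in [1]. The threshold printed there omits a minus sign before $\log(1-d_{\min}\tilde c)$.

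### 5.2 Analysis for Stochastic Environments

For a general estimator $\hat f^\star$, Liu et al. add an accuracy condition and a smoothness condition.

**Assumption 3.** With probability at least $1-\delta$, we have $\mathbb E_{s\sim d_h^\beta}(f^\star(s,h)-\hat f^\star(s,h))^2\le\mathrm{Err}$ for all $h$, where $\mathrm{Err}=\mathrm{Err}(N,\delta,\tilde c)$. Every $\pi\in\Pi$ satisfies $\mathrm{TV}(\pi(\cdot\mid s,h,g),\pi(\cdot\mid s,h,g'))\le\gamma|g-g'|$.

**Theorem 4** (cf. [1, §5.2]). *In any environment satisfying Assumptions 1–3, with probability at least $1-2\delta$,*
$$J(\pi_\beta^\star)-J(\hat\pi_{\mathcal D}^\star)\le H^2\Big(\sqrt{\kappa\varepsilon/2}+\gamma\sqrt{c_\beta^\star\,\mathrm{Err}}\Big).$$

This implies the bound in [1], which is (2) plus $O(c_\beta^\star H^2\gamma\sqrt{\mathrm{Err}})$.

## 6 Quantile Regression

In the tabular setting of [1, §6], $\hat\pi$ is the table of empirical conditional frequencies. The estimate $\hat f^\star(s,h)$ minimizes, over $y\in\mathbb R$,
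$$\sum_{\tau\in\mathcal D:\ s_h=s}\big[\alpha(g_h-y)_++(1-\alpha)(y-g_h)_+\big]. \tag{3}$$

**Assumption 4.** The environment is finite and deterministic. Two feasible trajectories that take different actions at the same pair $(s,h)$ have different values of $g_h$.

**Theorem 5** (cf. [1, §6]). *Suppose that Assumption 4 and return coverage hold, and let $1-\tilde c/2<\alpha<1$. If $N\ge\frac{4}{\tilde c^2d_{\min}}\log\frac{SH}{\delta}$, then $J(\hat\pi_{\mathcal D}^\star)=J(\pi_\beta^\star)$ with probability at least $1-\delta$.*

The proof follows the plan of [1], but averages over the number of visits to a state instead of bounding it separately. This removes their additional requirement $N\ge 2d_{\min}^{-2}\log(2SH/\delta)$.

## 7 Multi-Step vs. Single-Step Stitching

The relabeling scheme of [1, §8] starts from $g_h^0=g_h$ on every feasible trajectory. Let $f_k^\star(s,h)$ be the largest label $g_h^k$ among feasible trajectories through $(s,h)$. Pass $k\ge1$ sets $g_H^k=r_H$ and, moving backward,
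$$g_h^k=r_h+\max\{f_{k-1}^\star(s_{h+1},h+1),\ g_{h+1}^k\}. \tag{4}$$
The policy after $k$ passes is
$$\tilde\pi_\beta^{k,\star}(a\mid s,h)=P_\beta\big(a_h=a\mid s_h=s,\ g_h^k=f_k^\star(s,h)\big). \tag{5}$$

**Theorem 6** ([1, §8]). *In a deterministic environment, every $k\ge H-1$ satisfies*
$$J(\tilde\pi_\beta^{k,\star})=\mathbb E_{s\sim\rho}\max_{\pi\in\Pi_\beta}V_1^\pi(s).$$

The proof never needs to interpret the intermediate labels. After $H-1$ passes, the residuals of $f_k^\star$ are nonpositive on all covered steps and zero on the steps chosen by (5).

## 8 Conclusion

The improvement and optimality theorems for R²CSL both follow from the signs of the residuals in one telescoping sum. The likelihood-based guarantees need only one further lemma, on the log loss. We have kept the $N^{-1/4}$ rate of [1]. In stochastic environments, Theorem 4 still compares only with $\pi_\beta^\star$, which can be a poor policy, as the example in Section 4 shows.

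## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

Along a rollout of $\pi_f$, all residuals of $f$ vanish. For $h<H$ this is consistency, and at $h=H$ the policy conditions on $r_H=f(s_H,H)$. By (1), $\pi_f$ earns exactly $f(s_1,1)$.

(a) Suppose $\pi_\beta^\star$ plays $a_h$ at $(s_h,h)$. Then some feasible $\tau$ plays $a_h$ there and has $g_h(\tau)=f^\star(s_h,h)$. By determinism, $\tau$ also moves to $s_{h+1}$, so
$$f^\star(s_h,h)=r_h+g_{h+1}(\tau)\le r_h+f^\star(s_{h+1},h+1). \tag{6}$$
Summing over $h$ shows that $\pi_\beta^\star$ earns at least $f^\star(s_1,1)\ge f(s_1,1)$.

(b) Each step of $\pi_\beta^\star$ lies on a feasible trajectory, so $\Delta_h^f=0$ for $h<H$. At the last step, $\Delta_H^f=f^\star(s_H,H)-f(s_H,H)\ge0$. By (1), $\pi_\beta^\star$ again earns at least $f(s_1,1)$. ∎

### A.2 Proof of Proposition 2

Follow any feasible trajectory up to $s_{h+1}$, and continue along a feasible trajectory that attains $f^\star(s_{h+1},h+1)$. Since $\beta$ is Markov, the probability of the spliced trajectory is a product of positive one-step factors. It is therefore feasible, and $f^\star(s_h,h)\ge r_h+f^\star(s_{h+1},h+1)$.

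By (1), no policy in $\Pi_\beta$ earns more than $f^\star(s_1,1)$. Along rollouts of $\pi_\beta^\star$ the reverse inequality (6) also holds. Hence the residuals vanish and $\pi_\beta^\star$ earns exactly $f^\star(s_1,1)$. ∎

### A.3 Proof of Theorem 3

One sampled trajectory attains $f^\star(s,h)$ at a given feasible pair with probability at least $d_{\min}\tilde c$. Hence $\hat f^\star=f^\star$ at all feasible pairs, except with probability at most $SH(1-d_{\min}\tilde c)^N\le\delta$. Assume this event and the event of Lemma 7 in Appendix B.

Let $P^\star$ and $\hat P$ be the trajectory laws of $\pi_\beta^\star$ and $\hat\pi_{\mathcal D}^\star$. The initial and transition probabilities cancel in their ratio, so
$$\mathrm{KL}(P^\star\|\hat P)=\mathbb E_{P^\star}\sum_{h=1}^H\log\frac{\pi_\beta^\star(a_h\mid s_h,h)}{\hat\pi(a_h\mid s_h,h,f^\star(s_h,h))}=\sum_{h=1}^H\mathbb E_{s\sim d_h^\star}\,\ell_{\hat\pi}(s,h,f^\star(s,h))\le H\kappa\varepsilon.$$
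Returns lie in $[0,H]$, so Pinsker's inequality gives
$$J(\pi_\beta^\star)-J(\hat\pi_{\mathcal D}^\star)\le H\,\mathrm{TV}(P^\star,\hat P)\le H\sqrt{H\kappa\varepsilon/2}.\qquad∎$$

### A.4 Proof of Theorem 4

Assume the events of Assumption 3 and Lemma 7. Let $\hat V$ and $\hat Q$ be the value functions of $\hat\pi_{\mathcal D}^\star$, and take $F(s,h)=\hat V_h(s)$. Since $0\le\hat Q\le H$,
$$\begin{aligned}\mathbb E_{\pi_\beta^\star}[\Delta_h^F\mid s_h=s]&=\sum_a(\pi_\beta^\star-\hat\pi_{\mathcal D}^\star)(a\mid s,h)\,\hat Q_h(s,a)\le H\,\mathrm{TV}\big(\pi_\beta^\star(\cdot\mid s,h),\hat\pi_{\mathcal D}^\star(\cdot\mid s,h)\big)\\&\le H\Big(\sqrt{\ell_{\hat\pi}(s,h,f^\star(s,h))/2}+\gamma\,|f^\star(s,h)-\hat f^\star(s,h)|\Big).\end{aligned}$$
The last step is the triangle inequality through $\hat\pi(\cdot\mid s,h,f^\star(s,h))$, followed by Pinsker's inequality and the Lipschitz condition.

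By (1), $J(\pi_\beta^\star)-J(\hat\pi_{\mathcal D}^\star)$ is $H$ times the average of the left side over uniform $h$ and $s\sim d_h^\star$. Under this average, $\ell_{\hat\pi}(s,h,f^\star(s,h))$ has mean at most $\kappa\varepsilon$ by Lemma 7. Likewise, $(f^\star-\hat f^\star)^2$ has mean at most $c_\beta^\star\mathrm{Err}$ by Assumptions 2 and 3. Jensen's inequality gives the claim. ∎

### A.5 Proof of Theorem 5

Fix a feasible pair $(s,h)$. Let $n\sim\mathrm{Bin}(N,d_h^\beta(s))$ count the visits to it, and let $m$ count those with $g_h=f^\star(s,h)$. Hoeffding's inequality, applied conditionally on $n$, gives
$$\Pr(m\le n\tilde c/2)\le\mathbb E\,e^{-n\tilde c^2/2}=\big(1-d_h^\beta(s)(1-e^{-\tilde c^2/2})\big)^N\le e^{-Nd_{\min}\tilde c^2/4}\le\frac{\delta}{SH}.$$
Here we used $1-e^{-x}\ge x/2$ on $[0,1]$. So with probability at least $1-\delta$, every feasible pair has $m>n\tilde c/2\ge(1-\alpha)n$, and in particular $m\ge1$.

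On this event, the piecewise linear loss (3) has slope at most $(1-\alpha)n-m<0$ to the left of $f^\star(s,h)$, and positive slope to its right. Hence $\hat f^\star(s,h)=f^\star(s,h)$. By Assumption 4, exactly one action attains this RTG at $(s,h)$, so both policies play that action with probability one. ∎

### A.6 Proof of Theorem 6

We claim that, for $k\ge H-h$, the label $g_h^k$ of every feasible trajectory does not depend on $k$ and satisfies
$$g_h^k=r_h+f_k^\star(s_{h+1},h+1). \tag{7}$$
This is clear for $h=H$. Suppose it holds at stage $h+1$, and let $k\ge H-h$. Passes $k-1$ and $k$ then have the same labels at stage $h+1$, so
$$f_{k-1}^\star(s_{h+1},h+1)=f_k^\star(s_{h+1},h+1)\ge g_{h+1}^k.$$
Thus (4) reduces to (7), whose right side does not depend on $k$. This proves the claim.

Now let $k\ge H-1$ and $F=f_k^\star$. By (7), every step of a feasible trajectory has $\Delta_h^F=g_h^k-F(s_h,h)\le0$. By determinism, this residual depends only on $(s_h,a_h,h)$, and it is zero for the actions selected by (5). By (1), $\tilde\pi_\beta^{k,\star}\in\Pi_\beta$ earns exactly $F(s_1,1)$, and no policy in $\Pi_\beta$ earns more. ∎

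## Appendix B. The Auxiliary Lemma

The statistical proofs use two textbook inequalities.

- **Hoeffding.** If $X_1,\dots,X_n$ are i.i.d. in an interval of length $b>0$ and $t\ge0$, then $\Pr\big(\frac1n\sum_iX_i\le\mathbb EX_1-t\big)\le e^{-2nt^2/b^2}$.
- **Pinsker.** Any two probability laws satisfy $\mathrm{TV}(p,q)\le\sqrt{\mathrm{KL}(p\|q)/2}$.

**Lemma 7.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\frac1H\sum_{h=1}^H\mathbb E_{s\sim d_h^\star}\,\ell_{\hat\pi}(s,h,f^\star(s,h))\le\kappa\varepsilon.$$

*Proof.* Assumption 2 gives $d_h^\star(s)\le\kappa\,P_\beta(s_h=s,\ g_h=f^\star(s,h))$. Since $\ell_{\hat\pi}\ge0$, the left side is at most $\kappa L(\hat\pi)$.

Let $\pi^\dagger$ minimize $L$ over $\Pi$. For each $\pi\in\Pi$, the variable
$$Z_\pi(\tau)=\frac1H\sum_{h=1}^H\log\frac{\pi^\dagger(a_h\mid s_h,h,g_h)}{\pi(a_h\mid s_h,h,g_h)}$$
has mean $L(\pi)-L(\pi^\dagger)$ under $P_\beta$ and lies in an interval of length $2c$. Apply Hoeffding's inequality and a union bound over $\Pi$. With probability at least $1-\delta$, each of these means exceeds its sample average by at most $c\sqrt{2\log(|\Pi|/\delta)/N}$. The sample average of $Z_{\hat\pi}$ is nonpositive, because $\hat\pi$ maximizes the likelihood. Hence $L(\hat\pi)\le\varepsilon$. ∎
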